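\documentclass[envcountsect,envcountsame,11pt]{llncs}
\usepackage[a4paper,hmargin=1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Sh}{\operatorname{H}}
\newcommand{\hs}[1]{\operatorname{H}_{\infty}^{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\title{A Short Proof of the Tight High-Order Entropic Quantum Uncertainty Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let each of $n$ quantum systems of dimension $d$ be measured in an
independent, uniformly random basis from a finite set, and suppose that
such a measurement of a single system always has average Shannon entropy
at least $h$. Damg{\aa}rd, Fehr, Renner, Salvail and Schaffner proved that,
whatever the joint state, the outcomes have smooth min-entropy almost $hn$
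given the bases, with exponentially small error.

We give a short, self-contained proof of their theorem. It rests on the
concavity of one explicit function, followed by an induction and Markov's
inequality. It needs no martingale inequality, no truncation, and no
estimate of a variance or a Taylor remainder. The resulting error exponent
is at least $32$ times the original one and does not depend on the number
of bases. The same argument proves the classical theorem behind the
original relation, and it covers Haar-random bases.
\end{abstract}

\section{Introduction}

In many quantum protocols, an honest party measures $n$ systems that an
adversary has prepared, possibly in an entangled state. Her protection is
that she draws a fresh random basis for each system from some finite set
$\cB$. For a single system one often knows a number $h$ such that, for every
state, the Shannon entropy of the outcome is at least $h$ on average over
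the basis. To extract a key, however, she needs a bound on the
\emph{min-entropy} of the whole string of outcomes. The main theorem of
Damg{\aa}rd, Fehr, Renner, Salvail and Schaffner~\cite{DFRSS07} supplies
this bound, and their results on oblivious transfer, commitment and key
distribution against bounded quantum storage are built on it.

\medskip
\noindent
\textbf{\emph{Uncertainty Relation~\cite{DFRSS07}:}}
\emph{Let $\cB$ be a finite set of orthonormal bases in dimension $d$, and
let $h\geq 0$ be as above. Let $X$ result from measuring any state of $n$
such systems in a uniformly random basis $\Theta\in\cB^n$. For
$0<\lambda<\frac12$,}
\begin{equation}\label{eq:original}
\hs{\eps_0}(X\mid\Theta)\geq(h-2\lambda)n\,,
\qquad\text{\emph{where}}\quad
\eps_0=\exp\Bigl(-\frac{\lambda^2n}{32\,(\log(|\cB|d/\lambda))^2}\Bigr)\enspace.
\end{equation}

The difficulty in proving \eqref{eq:original} is that the log-probability of
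an outcome is unbounded. To show that a sum of such terms rarely falls
below its mean, one has to control the contribution of very unlikely
outcomes, and most of the original proof is spent on this.

In this paper we avoid that step. For every $s>0$, the function
\begin{equation}\label{eq:f}
f(p)=p^{1+s}-s(1+s)\,p\ln p
\end{equation}
is concave on $[0,1]$. Hence, among distributions $P$ on $d$ symbols,
$\sum_af(P(a))$ is largest for the \emph{uniform} distribution, which has no
unlikely outcomes at all. This bounds $\sum_aP(a)^{1+s}$ by an affine
function of the Shannon entropy of $P$, so the bound can be averaged over
the bases. It then multiplies over the $n$ systems, and Markov's inequality
gives \eqref{eq:original}. In fact, it gives the same entropy bound for
every $\lambda>0$, with error
\begin{equation}\label{eq:eps}
\eps=\exp\Bigl(-\frac{\lambda^2n}{(\log d-h+\lambda)\log(ed)}\Bigr)\enspace,
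\end{equation}
and $\eps\leq\eps_0^{32}$ for $0<\lambda<\frac12$. The complete proof
consists of Lemma~\ref{lem:markov}, Lemma~\ref{lem:one} and
Theorem~\ref{thm:main}. Two further results follow with no extra estimates.

\paragraph{Application I: Classical Sources.}
In~\cite{DFRSS07}, the relation is deduced from a classical theorem on
strings over a finite alphabet in which every symbol has Shannon entropy at
least $h$ given any history. We do not need that theorem, but our argument
also proves it at full strength (Sect.~\ref{sec:classical}).

\paragraph{Application II: Infinite Sets of Bases.}
As $|\cB|$ plays no role in the proof, the bases may be drawn independently
from any fixed distribution with average entropy bound $h$
(Sect.~\ref{sec:infinite}). This includes the Haar-random bases proposed for
key distribution in~\cite{DFRSS07}, to which \eqref{eq:original} does not
apply directly.

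\paragraph{History and Related Work.}
The proof in~\cite{DFRSS07} truncates the conditional log-probabilities at a
threshold, centers them, and applies Azuma's inequality. It then bounds the
bias caused by the truncation and uses a separate calculus lemma, on the
inverse of $x\log(1/x)$, to estimate the threshold. The martingale method is
also used in~\cite{Schaffner07} and, for systems of unequal dimensions,
in~\cite{Liu14}.

The closest earlier work is that of Ng, Berta and Wehner~\cite{NBW12}. They
determine the minimal R\'enyi entropy of order $1+s$ for one qubit, show by
induction that it is additive, and pass to smooth min-entropy. We take this
outline and the induction from them; see also King's multiplicativity
theorem for entanglement-breaking channels~\cite{King03}. Their one-qubit
step is an optimization over the Bloch ball for the BB84 and six-state
bases. It gives better numbers than ours in those two cases, but it does not
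treat a general $\cB$ of which only $h$ is known.

The general case can be assembled from other published tools, which also
remove the dependence on $|\cB|$. One can combine the induction with the
comparison of R\'enyi and Shannon entropy by Holenstein and
Renner~\cite[Lemma~1]{HR11}. That comparison relies on three further lemmas,
on the monotonicity, concavity and size of the Taylor remainder
$z^t-t\ln z-1$. Related remainder estimates appear in the quantum asymptotic
equipartition property~\cite{TCR09} and in the much more general entropy
accumulation theorem~\cite{DFR20,DF19}. Alternatively, one can replace
Azuma's inequality by Maurer's one-sided martingale
inequality~\cite{Maurer03} and bound the second moment of the
log-probability separately, by the method of~\cite[Lemma~III.4]{DF19}. Each
of these routes expands an exponential in the log-probability and must then
bound the expectation of an unbounded error term. In the proof below no such
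term arises: the sign of $f''$ and the inequality $1+u\leq e^u$ take the
place of both steps.

The inequality obtained from \eqref{eq:f} is itself of a known kind. It
compares two divergences from the uniform distribution, and such comparisons
under a bounded likelihood ratio were developed by Dragomir~\cite{Dragomir03}
and by Sason and Verd\'u~\cite[Theorem~9]{SV16}. The use of Markov's
inequality is Chernoff's~\cite{Chernoff52} and is standard for smooth
entropies~\cite{RW04}. Our contribution is the observation that this
comparison, at the order chosen in Lemma~\ref{lem:one}, does all the
analytic work in the uncertainty relation. We have not seen it used in this
way before. None of the results just cited is assumed in our proof.

\section{Preliminaries}

\subsection{Notation and Terminology}

We write $\log$ for the binary and $\ln$ for the natural logarithm. The
Shannon entropy of a distribution $P$ is $\Sh(P)=-\sum_aP(a)\log P(a)$, with
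$0\log0=0\ln 0=0$. States are density operators, and $\cH_d=\mathbb{C}^d$.
The vectors of an orthonormal basis $\vartheta$ of $\cH_d$ are written
$|a\rangle_\vartheta$, with $a\in\{0,\ldots,d-1\}$. Measuring a state $\rho$
on $\cH_d^{\otimes n}$ in the basis $\theta=(\theta_1,\ldots,\theta_n)$
gives the string $x$ with probability
\[
P^\rho_\theta(x)=\langle v|\rho|v\rangle\,,\qquad\text{where}\quad
|v\rangle=|x_1\rangle_{\theta_1}\otimes\cdots\otimes|x_n\rangle_{\theta_n}\enspace.
\]

\subsection{Smooth R\'enyi Entropy}

We use the same notion of smooth min-entropy as~\cite{DFRSS07}, which is due
to Renner and Wolf~\cite{RW05}. For an event $\cE$, let
$P_{X\cE|Y}(x|y)=\Pr[X=x\text{ and }\cE\mid Y=y]$. Then
\[
\hs{\eps}(X\mid Y)=\max_{\cE:\,\Pr[\cE]\geq1-\eps}\ \min_{x,y}\
\bigl(-\log P_{X\cE|Y}(x|y)\bigr)\enspace.
\]
This quantity is non-decreasing in $\eps$. If $Y$ is constant, we write
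$\hs{\eps}(X)$.

\subsection{Markov's Inequality}

The only tail bound we need is the following.

\begin{lemma}\label{lem:markov}
Let $s,t>0$ and $r\in\mathbb{R}$. If
$\E_Y\sum_xP_{X|Y}(x|Y)^{1+s}\leq2^{-sr}$, then
$\hs{\eps}(X\mid Y)\geq r-t$ for $\eps=2^{-st}$.
\end{lemma}

\begin{proof}
Put $W=P_{X|Y}(X|Y)$, so that the hypothesis reads $\E[W^s]\leq2^{-sr}$. By
Markov's inequality, the event $\cE=\{W\leq2^{-(r-t)}\}$ fails with
probability at most $2^{s(r-t)}\,\E[W^s]\leq2^{-st}$. By construction,
$P_{X\cE|Y}(x|y)\leq2^{-(r-t)}$ for all $x$ and $y$.\qed
\end{proof}

\section{The Uncertainty Relation}\label{sec:relation}

The first step is classical and concerns a single symbol. It names an order
$1+s$ at which R\'enyi entropy is at most $\lambda$ below a given bound on
the Shannon entropy.

\begin{lemma}\label{lem:one}
Let $P_\vartheta$ be a distribution on $d$ symbols that depends on a random
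$\vartheta$, and suppose that $\E_\vartheta\Sh(P_\vartheta)\geq h$. Let
$\lambda>0$, and put
\begin{equation}\label{eq:s}
\Delta=\log d-h\geq0\qquad\text{and}\qquad
s=\frac{\lambda}{(\Delta+\lambda)\ln(ed)}\enspace.
\end{equation}
Then $\E_\vartheta\sum_aP_\vartheta(a)^{1+s}\leq2^{-s(h-\lambda)}$.
\end{lemma}

\begin{proof}
The function $f(p)=p^{1+s}-s(1+s)\,p\ln p$ is continuous on $[0,1]$, and it
is concave there because $f''(p)=s(1+s)(p^s-1)/p\leq0$ for $0<p\leq 1$. Hence
$\sum_af(P_\vartheta(a))\leq d\,f(1/d)$, that is,
\begin{equation}\label{eq:key}
\sum_aP_\vartheta(a)^{1+s}\leq
d^{-s}+s(1+s)\bigl(\log d-\Sh(P_\vartheta)\bigr)\ln2\enspace.
\end{equation}
The rest uses only $1+u\leq e^u$. By the choice of $s$,
\[
\frac{\Delta}{\Delta+\lambda}=1-s\ln(ed)\leq e^{-s}d^{-s}\leq\frac{d^{-s}}{1+s}\enspace.
\]
The expectation of the right-hand side of \eqref{eq:key} is therefore at most
\[
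d^{-s}+s(1+s)\Delta\ln2
\ \leq\ d^{-s}\bigl(1+s(\Delta+\lambda)\ln2\bigr)
\ \leq\ d^{-s}\,2^{s(\Delta+\lambda)}
\ =\ 2^{-s(h-\lambda)}\enspace,
\]
as required.\qed
\end{proof}

We turn to the quantum statement, whose hypothesis is the one introduced
in~\cite{DFRSS07}.

\begin{definition}\label{def:bound}
A finite set $\cB$ of orthonormal bases of $\cH_d$ has \emph{average
entropic uncertainty bound} $h\geq0$ if
$\E_\vartheta\Sh(P^\sigma_\vartheta)\geq h$ for all states $\sigma$ on
$\cH_d$, where $\vartheta$ is uniform in $\cB$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that the finite set $\cB$ of orthonormal bases of $\cH_d$ has
average entropic uncertainty bound $h$. Let $X$ result from measuring any
state $\rho$ on $\cH_d^{\otimes n}$ in a uniformly random basis
$\Theta\in\cB^n$. For every $\lambda>0$,
\[
\hs{\eps}(X\mid\Theta)\geq(h-2\lambda)n\,,\qquad\text{where}\quad
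\eps=\exp\Bigl(-\frac{\lambda^2n}{(\log d-h+\lambda)\log(ed)}\Bigr)\enspace.
\]
If $\lambda<\frac12$, then $\eps\leq\eps_0^{32}$, and in particular
\eqref{eq:original} holds.
\end{theorem}

\begin{proof}
Take $s$ from \eqref{eq:s}. We show by induction on $n$ that every state
$\rho$ on $\cH_d^{\otimes n}$ satisfies
\begin{equation}\label{eq:moment}
M_n(\rho):=\E_\Theta\sum_xP^\rho_\Theta(x)^{1+s}\leq2^{-s(h-\lambda)n}\enspace.
\end{equation}
For $n=0$ both sides equal $1$. For $n\geq1$, let $\sigma$ be the reduced
state of the first system, and let $\rho_{\vartheta,a}$ be the state of the
other $n-1$ systems after the first has been measured in basis $\vartheta$
with outcome $a$. Outcomes of probability zero contribute nothing and are
omitted. We have
$P^\rho_{(\vartheta,\theta')}(a,x')=P^\sigma_\vartheta(a)\,P^{\rho_{\vartheta,a}}_{\theta'}(x')$,
and the remaining bases $\theta'$ are drawn independently of $\vartheta$. Thus
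\[
M_n(\rho)=\E_\vartheta\sum_aP^\sigma_\vartheta(a)^{1+s}\,M_{n-1}(\rho_{\vartheta,a})
\leq2^{-s(h-\lambda)(n-1)}\,\E_\vartheta\sum_aP^\sigma_\vartheta(a)^{1+s}
\leq2^{-s(h-\lambda)n}
\]
by the induction hypothesis and Lemma~\ref{lem:one}. This proves
\eqref{eq:moment}. Lemma~\ref{lem:markov}, with $r=(h-\lambda)n$ and
$t=\lambda n$, now gives the entropy bound with error $2^{-s\lambda n}=\eps$.

Finally, if $\lambda<\frac12$, then
\[
(\log d-h+\lambda)\log(ed)
<\bigl(\log d+\tfrac12\bigr)\bigl(\log d+\tfrac32\bigr)
<(\log d+1)^2
<\bigl(\log(|\cB|d/\lambda)\bigr)^2\enspace,
\]
so that $\eps\leq\eps_0^{32}\leq\eps_0$.\qed
\end{proof}

The two BB84 bases of a qubit (the eigenbases of two Pauli matrices) have
average entropic uncertainty bound $\frac12$, by Maassen and
Uffink~\cite{MU88}. The three six-state bases (the eigenbases of all three)
have bound $\frac23$, by S\'anchez-Ruiz~\cite{Sanchez93}. Inserting these
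values gives the cases most used in cryptography.

\begin{corollary}\label{cor:qubits}
Let $X$ result from measuring any $n$-qubit state in a uniformly random
basis $\Theta\in\cB^n$, where $\cB$ is the BB84 set and $h=\frac12$, or
$\cB$ is the six-state set and $h=\frac23$. For every $\lambda>0$,
\[
\hs{\eps}(X\mid\Theta)\geq(h-2\lambda)n\,,\qquad\text{where}\quad
\eps=\exp\Bigl(-\frac{\lambda^2n}{(1-h+\lambda)\log(2e)}\Bigr)\enspace.
\]
\end{corollary}

For illustration, take the BB84 example of~\cite{NBW12}, with
$2\lambda=0.0106$ and error $0.1$. The bound \eqref{eq:original} needs
$n\approx2.4\cdot10^8$, whereas $n=1.02\cdot10^5$ suffices in
Corollary~\ref{cor:qubits}. The analysis of~\cite{NBW12}, which is tailored
to these bases and uses a different smoothing convention, reaches
$n\approx2.4\cdot10^4$.

\section{Application: Classical Sources}\label{sec:classical}

The induction uses only that the hypothesis survives conditioning on the
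first outcome. This is also true in the setting of the classical theorem
of~\cite{DFRSS07}, which is the last assertion below.

\begin{theorem}\label{thm:classical}
Let $Z=(Z_1,\ldots,Z_n)$ be a random string over an alphabet of size $d$.
Suppose that $\Sh(Z_i\mid Z_1=z_1,\ldots,Z_{i-1}=z_{i-1})\geq h\geq0$ for
every $i$ and every history of positive probability. Then
$\hs{\eps}(Z)\geq(h-2\lambda)n$ for every $\lambda>0$, with $\eps$ as in
\eqref{eq:eps}. For $\lambda<\frac12$, the bound therefore also holds with
error $\exp\bigl(-\lambda^2n/(32\,(\log(d/\lambda))^2)\bigr)$.
\end{theorem}

\begin{proof}
Take $s$ from \eqref{eq:s}. Conditioned on any value $a$ of $Z_1$ of
positive probability, the string $Z'=(Z_2,\ldots,Z_n)$ satisfies the
hypothesis. By induction on $n$ and Lemma~\ref{lem:one} with a constant
$\vartheta$,
\[
\sum_zP_Z(z)^{1+s}=\sum_aP_{Z_1}(a)^{1+s}\sum_{z'}P_{Z'|Z_1}(z'|a)^{1+s}
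\leq2^{-s(h-\lambda)n}\enspace.
\]
Now apply Lemma~\ref{lem:markov} and compare the errors as in the proof of
Theorem~\ref{thm:main}, with $1$ in place of $|\cB|$.\qed
\end{proof}

\section{Application: Infinite Sets of Bases}\label{sec:infinite}

Identify the orthonormal bases of $\cH_d$ with unitary matrices, and let
$\mu$ be a Borel probability measure on them. When $\Theta$ takes infinitely
many values, we read the maximum and minimum in the definition of
$\hs{\eps}(X\mid\Theta)$ as a supremum and an infimum.

\begin{theorem}\label{thm:infinite}
Suppose that $\E_{\vartheta\sim\mu}\Sh(P^\sigma_\vartheta)\geq h\geq0$ for
all states $\sigma$ on $\cH_d$. Let $X$ result from measuring any state
$\rho$ on $\cH_d^{\otimes n}$ in bases $\Theta_1,\ldots,\Theta_n$ drawn
independently from $\mu$. Then $\hs{\eps}(X\mid\Theta)\geq(h-2\lambda)n$ for
every $\lambda>0$, with $\eps$ as in \eqref{eq:eps}.
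\end{theorem}

\begin{proof}
Read $\E_\vartheta$ as the average over $\mu$ in the proof of
Theorem~\ref{thm:main}. Since $P^\rho_\theta(x)$ is bounded and continuous
in $\theta$, the event in Lemma~\ref{lem:markov} is measurable, and Fubini's
theorem justifies the recursion for $M_n$. Nothing else changes.\qed
\end{proof}

For the Haar measure, every pure state has average outcome entropy
$h_d=(\sum_{i=2}^d1/i)/\ln2$, see~\cite{JRW94}. By concavity of $\Sh$, mixed
states have at least as much. Since $\sum_{i=1}^d1/i\geq\ln d$, we have
$\log d-h_d\leq\log e$. Independent Haar-random bases therefore give smooth
min-entropy at least $(h_d-2\lambda)n$, with error
$\exp\bigl(-\lambda^2n/((\log e+\lambda)\log(ed))\bigr)$.

\section{Open Problems}

The order in \eqref{eq:s} was chosen to keep the proof short, and we do not
claim that \eqref{eq:eps} is optimal. What is the best error exponent that
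holds for all sets of bases with given $d$ and $h$?

Our induction needs a fresh basis for each system. It therefore says nothing
about the question, raised in~\cite{DFRSS07}, of how far the relation
survives when $\Theta$ ranges over only a small part of $\cB^n$.

\end{document}
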